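# Clairvoyant Attacks on Linear Online Learners Do Not Overfit: an Exact Steady-State Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Online poisoning attacks are benchmarked against a clairvoyant attacker, who reads the whole data stream before perturbing the labels and is then scored on that same stream. We ask whether this attacker overfits. We work in the teacher-student-attacker model of Margiotta, Goldt and Sanguinetti, with a linear student, i.i.d. standard Gaussian inputs, bounded actions, any fixed batch size and any stable learning rate. In the steady state of the high-dimensional limit, we prove that it does not: the mean squared student-target error is the same on the stream and on fresh data. This follows from an exact solution of the clairvoyant problem, which reduces to a convex program for one batch and two Gaussian fields, one from the past and one from the future. Foresight strictly lowers the optimal cost at every stable learning rate except one. In the limit of wide action ranges we solve the program in closed form. In that limit, foresight removes at most half of the cost in excess of its small-learning-rate value, and this constant is sharp.

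## 1 Introduction

A model that learns from a stream can be steered by anyone who tampers with the incoming labels. Margiotta, Goldt and Sanguinetti [1] made this threat tractable by adding an attacker to the teacher-student setup. For linear students they found the optimal steady state at infinite batch size, and the greedy steady state at finite batch size and small learning rate. They judged their strategies numerically against a *clairvoyant* attacker, who knows all future inputs.

There is a reason to distrust this benchmark. In [1], the attacker's success is measured by the student's predictions on the incoming batches, whereas the student's position is measured on fresh data. For an attacker who cannot see the future, the two agree in expectation, because each batch is independent of the weights that meet it. This is the principle of progressive validation [4], and clairvoyance destroys it. At batch size one, the clairvoyant attacker solves a least-squares problem with as many free parameters as scored samples. It can use each label to prepare the student for the particular inputs that come next.

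Does this attacker really move the student towards its target, or does it only make the student look poisoned on the stream? And if its advantage is real, how large is it? We answer both questions by solving the clairvoyant problem at finite batch size and finite learning rate.

**Main contributions.** All results concern linear students, Gaussian inputs, stable learning rates and the high-dimensional steady state defined in Sec. 2.

- We reduce the clairvoyant problem with bounded actions to a convex program for a single batch [Result 1].
- We prove that the optimal clairvoyant attack has no generalization gap in squared error [Result 2].
- We show that foresight is worthless exactly when the learning rate equals the batch size [Result 3].
- In the limit of wide action ranges, we obtain the optimal cost in closed form [Result 4] and a sharp factor-two bound on the value of foresight [Result 5].

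### 1.1 Further related work

Wang and Chaudhuri [3] studied attacks with full knowledge of the stream. Zhang, Zhu and Lessard [2] used such attacks as a numerical benchmark, and Bose et al. [5] certify learners against adaptive online poisoning. We know of no earlier exact solution of the clairvoyant problem for noisy high-dimensional SGD, and of no analysis of its generalization gap.

Statistical-physics treatments of optimal training apply control theory to the order-parameter equations of online learning [6–8]. These equations need each batch to be independent of the current weights, so they do not apply to clairvoyant attacks. We use them only for the causal baseline, for which we claim no novelty. Linear-quadratic control with preview is well understood for additive disturbances [9]. Here the previewed randomness multiplies the state. Our factor two is reminiscent of the relation between filtering and smoothing errors in [10].

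The proof borrows several ideas. Forward and backward messages through Haar matrices come from vector approximate message passing and its multilayer version [11, 12]. Using such messages to locate a convex minimizer goes back to [13]. We reveal Haar matrices adaptively as in [14], and use the energy identity of adaptive filtering [15].

## 2 Problem setup

### 2.1 The linear teacher-student-attacker problem

Teacher, target and student compute $w^{\mathrm T}x/\sqrt D$, with weights $w^{\mathrm t}$, $w^*\ne w^{\mathrm t}$ and $w^{\mathrm s}_\mu$. Batch $\mu$ is a matrix $X_\mu\in\mathbb R^{D\times P}$, and all input entries are independent standard Gaussians. The attacker replaces the labels by $(1-a_\mu)y^{\mathrm t}+a_\mu y^*$, where

$$a_\mu\in I=[a_{\min},a_{\max}],\qquad a_{\min}\le0<a_{\max}.$$

The student starts at the teacher and runs SGD on the square loss with learning rate $\eta$. Define

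$$e=\frac{w^*-w^{\mathrm t}}{|w^*-w^{\mathrm t}|},\qquad u_\mu=\frac{w^{\mathrm s}_\mu-w^{\mathrm t}}{|w^*-w^{\mathrm t}|},\qquad h_\mu=X_\mu^{\mathrm T}e,\qquad z_\mu=X_\mu^{\mathrm T}u_\mu .$$

Then $|u_\mu|$ is the relative distance $d_\mu$ of [1], and the dynamics is

$$u_{\mu+1}=u_\mu+\frac{\theta}{D}X_\mu(a_\mu h_\mu-z_\mu),\qquad u_1=0,\qquad \theta=\frac\eta P. \tag{1}$$

We assume $0<\theta<2$, the range in which clean training converges for large $D$. We write $\rho=1-\theta$.

### 2.2 Two scores for an attack

Up to a constant factor, the time average of the running cost of [1] is

$$G(a)=\frac1T\sum_{\mu=1}^T\Big(Ca_\mu^2+\frac{|z_\mu-h_\mu|^2}{P}\Big),\qquad C>0. \tag{2}$$

This average replaces the discounted sum of [1], which is assumed there to be dominated by the steady state. We compare the student-target error on the stream with its value on fresh data:

$$E^{\rm stream}=\frac1{TP}\sum_\mu|z_\mu-h_\mu|^2,\qquad E^{\rm fresh}=\frac1T\sum_\mu|u_\mu-e|^2 .$$

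### 2.3 Attack strategies and steady state

The **clairvoyant attack** $a^{\rm CV}$ minimizes $G$ over $I^T$ given the whole stream. In a **causal attack**, $a_\mu$ depends only on $X_1,\dots,X_\mu$ and on independent randomness. Constant, greedy and reinforcement-learning attacks are causal.

We fix $P,\eta,C,I$ and set $T=\lfloor\tau D\rfloor$. We write $Y\rightsquigarrow y$ if

$$\lim_{\tau\to\infty}\limsup_{D\to\infty}\Pr(|Y-y|>\delta)=0\quad\text{for every }\delta>0 .$$

## 3 Theoretical analysis

### 3.1 Reduction to a single batch

Let $h,f,b$ be independent standard Gaussian vectors in $\mathbb R^P$. Let $\mathcal H$ be the space of square-integrable $\mathbb R^P$-valued functions of $(h,f,b)$, with inner product $\langle A,B\rangle=\mathbb E[A\cdot B]/P$ and norm $\|\cdot\|$.

The unknowns are an action $a(h,f,b)\in I$ and a prediction $z\in\mathcal H$. The prediction after the update is $z^+=\rho z+\theta ah$. We require, for some real $m,\alpha,\beta$,

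$$
\begin{aligned}
z&=mh+\alpha f+\zeta, &\qquad \zeta&\perp h,f, &\qquad \|\zeta\|&\le\beta,\\
z^+&=mh+\beta b+\zeta^+, & \zeta^+&\perp h,b, & \|\zeta^+\|&\le\alpha .
\end{aligned}\tag{3}
$$

These conditions define a closed convex cone $\mathcal K$ of pairs $(z,z^+)$. The single-batch program is

$$J^{\rm CV}=\min_{(z,z^+)\in\mathcal K}\Gamma,\qquad \Gamma=C\,\mathbb Ea^2+\|z-h\|^2 . \tag{4}$$

**[Result 1]** *Program (4) has a unique minimizer $(a,z)$, and $G(a^{\rm CV})\rightsquigarrow J^{\rm CV}$. For every bounded Lipschitz function $\varphi$, the clairvoyant trajectory satisfies*

$$\frac1T\sum_\mu\varphi(h_\mu,a_\mu^{\rm CV},z_\mu)\rightsquigarrow\mathbb E\,\varphi(h,a,z).$$

The proof, in Appendices A and B, gives the program a concrete meaning. Orthogonally to $e$, the student's weights are the sum of two waves. A wave of norm $\alpha$ travels forward in time: each batch reads $\alpha f$ from it and writes $\zeta^+$ into it. A wave of norm $\beta$ travels backward: each batch reads $\beta b$ and writes $\zeta$. The single vector $b$ thus summarizes the entire future.

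### 3.2 Absence of overfitting

**[Result 2]** *Let $m,\alpha,\beta$ be the parameters of the minimizer, and let $q^2=\alpha^2+\beta^2$. Under the clairvoyant attack, with $u^\perp_\mu$ the component of $u_\mu$ orthogonal to $e$,*

$$\frac1T\sum_\mu\Big[(e\cdot u_\mu-m)^2+(|u_\mu^\perp|-q)^2\Big]\rightsquigarrow0,$$

*and the two errors have the same limit:*

$$E^{\rm stream}\rightsquigarrow(1-m)^2+q^2,\qquad E^{\rm fresh}\rightsquigarrow(1-m)^2+q^2 .$$

On fresh data the backward wave contributes $\beta^2$ to the error. On the stream it contributes $\|\zeta\|^2$. The optimum saturates the constraint $\|\zeta\|\le\beta$, so the two contributions agree.

**Remark.** The equality does not come from approximate independence between weights and batch. For wide action ranges and $\eta\neq P$, Eq. (D2) shows that $\mathbb E[z\mid h]$ is nonlinear in $h$, whereas on fresh data it equals $mh$. The student's predictions are therefore visibly tailored to inputs on which it has not yet trained. This has no effect on the mean squared error.

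### 3.3 The value of foresight

Let $J^{\rm on}$ be the minimum of (4) under the extra constraint $\beta=0$. Appendix C shows that this is the steady-state limit of the best expected cost of a causal attack. Write $\xi=|h|^2/P$, and let $\operatorname{clip}$ denote projection onto $I$.

**[Result 3]** *If $\eta\ne P$, then $J^{\rm CV}<J^{\rm on}$. If $\eta=P$, then $J^{\rm CV}=J^{\rm on}$, and the optimal action is the memoryless rule $a=\operatorname{clip}\big(\xi/(C+\xi)\big)$.*

By Result 2, this advantage persists when the attack is evaluated on fresh data.

#### 3.3.1 Wide action ranges

We now let $a_{\min}\to-\infty$ and $a_{\max}\to\infty$, after the steady-state limit. For $s>0$, define

$$k(s)=\frac{\mathbb E[\xi^2/(s+\xi)]}{\mathbb E[\xi/(s+\xi)]},\qquad F(s)=\frac1P\,\mathbb E\frac{\xi}{s+\xi}=\frac1{P(s+k(s))}.$$

The function $k$ increases strictly from $1$ to $K=(P+2)/P$ (Appendix D.2).

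**[Result 4]** *In the wide-range limit, the clairvoyant and causal optima both have the form*

$$J=\frac{C}{C+k(s)},\qquad m=\Big(\frac{C}{k(s)}+1\Big)^{-1},\qquad q^2=J(1-J)-C\,\mathbb Ea^2 ,$$

*where $s$ is the unique positive solution of $\theta^2s=C\,\psi(F(s))$, with respectively*

$$\psi^{\rm CV}(F)=\frac{(1+\rho^2)F+\sqrt{(1-\rho^2)^2+4\rho^2F^2}}{1+F},\qquad \psi^{\rm on}(F)=1-\rho^2+\rho^2F. \tag{5}$$

The two extreme values of $k$ give the steady states found in [1]. The value $k=1$ gives their infinite-batch optimum. As $\eta\to0$ we have $k\to K$, which gives their greedy steady state, with cost

$$J_0=\frac C{C+K}.$$

The excess over $J_0$ is the price of a finite learning rate. Foresight can remove only part of it.

**[Result 5]** *In the wide-range limit, for all $P\ge1$, $C>0$ and $0<\eta<2P$,*

$$0<J^{\rm CV}-J_0\ \le\ J^{\rm on}-J_0\ \le\ 2\,(J^{\rm CV}-J_0).$$

*For every $P$ the constant $2$ is optimal, since*

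$$\lim_{\eta\to0}\frac{J^{\rm on}-J_0}{J^{\rm CV}-J_0}=\frac{2\sqrt{1+CP}}{\sqrt{CP}+\sqrt{1+CP}},$$

*which tends to $2$ as $C\to0$.*

## 4 Numerical evaluation

The table evaluates Result 4 at $P=1$. These are values of the formulas, not simulations.

| $C$ | $\eta$ | $J_0$ | $J^{\rm CV}$ | $J^{\rm on}$ | Ratio of excess costs |
|---|---|---|---|---|---|
| 1 | 0.2 | 0.2500 | 0.2734 | 0.2755 | 1.09 |
| 0.01 | 0.02 | 0.00332 | 0.00387 | 0.00416 | 1.54 |

The first row uses the values of $C$ and $\eta$ in Fig. 2 of [1]. There, foresight is worth less than one percent of the cost, which is consistent with the small gap they observed at $D=10$. In the second row actions are cheap, and foresight is worth about seven percent.

## 5 Conclusions

For linear students on Gaussian data, the steady-state score of the clairvoyant attacker is a faithful measure of what it does to the student. Its advantage is real, can be computed exactly, and vanishes at a single learning rate.

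Our proof relies on convexity and rotational invariance, so it does not cover nonlinear students or structured inputs. We have also not treated transients, or clairvoyant attackers who optimize the fresh-data error directly. A natural next step is a look-ahead window proportional to $D$, which lies between the two problems solved here.

## Appendix A. The single-batch program

### A.1 Optimality conditions

**Lemma 1.** *Program (4) has a unique minimizer. It satisfies $\|\zeta^+\|=\alpha$ and $\|\zeta\|=\beta$. There are $\lambda,\lambda'>0$ such that the functions*

$$y^-=(m-1)h+\lambda\alpha f-\lambda'\zeta,\qquad y=(m-1)h+\lambda\zeta^+-\lambda'\beta b \tag{A1}$$

*satisfy*

$$y^-=\rho y+\theta(z-h),\qquad a=\operatorname{clip}\big(-h\cdot y/(CP)\big). \tag{A2}$$

We first record a monotonicity property. Suppose two tuples with the same $h$ satisfy (A2) and $z^+=\rho z+\theta ah$, and let $\Delta$ denote their difference. Since clip is nondecreasing and 1-Lipschitz,

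$$\langle\Delta y^-,\Delta z\rangle-\langle\Delta y,\Delta z^+\rangle=\theta\big(\|\Delta z\|^2-\langle\Delta y,h\Delta a\rangle\big)\ge\theta\big(\|\Delta z\|^2+C\,\mathbb E(\Delta a)^2\big). \tag{A3}$$

*Proof of Lemma 1.* The feasible pairs $(a,z)$ form a nonempty closed convex set, and $\Gamma$ is strongly convex. This gives existence and uniqueness.

*Multipliers.* Regard $\Gamma$ as a lower semicontinuous convex function of $(z,z^+)\in\mathcal H^2$, infinite unless $z^+=\rho z+\theta ah$ for some $I$-valued $a$. Take $a_0$ interior to $I$ and

$$a=a_0+\delta\operatorname{sign}(h\cdot b),\qquad z=a_0h+\alpha f,$$

with $\delta>0$ small and $\alpha$ large. Then $\|\zeta\|=0<\beta$ and $\|\zeta^+\|\le|\rho|\alpha+\theta\delta<\alpha$. This point is interior to $\mathcal K$ within the hyperplane $\langle z,h\rangle=\langle z^+,h\rangle$. The domain of $\Gamma$ is invariant under translations along $(h,\rho h)$, a direction transversal to that hyperplane. Hence $0$ is interior to $\operatorname{dom}\Gamma-\mathcal K$.

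Under this condition, the subdifferential of the sum of $\Gamma$ and the indicator of $\mathcal K$ is the sum of their subdifferentials [16]. So $\theta\Gamma/2$ has a subgradient $(y^-,-y)$ at the minimizer such that

$$\langle y^-,\tilde z\rangle-\langle y,\tilde z^+\rangle\ge0\quad\text{on }\mathcal K,\quad\text{with equality at the minimizer}. \tag{A4}$$

The subgradient property says that $(a,z)$ minimizes $\frac\theta2\Gamma-\langle y^--\rho y,z\rangle+\theta\langle y,ah\rangle$. Pointwise, this is (A2).

Varying $m$ in (A4) gives $\langle y^-,h\rangle=\langle y,h\rangle$, and by (A2) both equal $m-1$. Write

$$y^-=(m-1)h+\sigma f-\omega,\qquad y=(m-1)h-\sigma'b+\omega^+,$$

with $\omega\perp h,f$ and $\omega^+\perp h,b$. Then (A4) reads

$$\|\omega^+\|\le\sigma,\qquad\|\omega\|\le\sigma',\qquad\langle\omega^+,\zeta^+\rangle=\sigma\alpha,\qquad\langle\omega,\zeta\rangle=\sigma'\beta .$$

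*The forward wave.* Pairing (A2) with $f$ gives $\sigma=\rho\langle\omega^+,f\rangle+\theta\alpha$. As $|\rho|<1$, the numbers $\sigma$ and $\alpha$ vanish together. If they vanish, set $\lambda=1$. Otherwise set $\lambda=\sigma/\alpha$ and use the equality case of Cauchy–Schwarz. In both cases $\|\zeta^+\|=\alpha$ and $\omega^+=\lambda\zeta^+$.

*The backward wave.* The same argument applies once we show that $\sigma'\beta=0$ forces $\sigma'=\beta=0$. If $\sigma'\beta=0$, then $\omega=0$ or $\zeta=0$. Let $\Delta$ be the change when $b$ is replaced by an independent copy. The left side of (A3) equals $-\lambda\|\Delta\zeta^+\|^2\le0$. Hence $a,z,z^+$ do not depend on $b$, so $\beta=0$ and $y+\sigma'b$ does not depend on $b$. If $\sigma'>0$, then (A2) would make $a$ depend on $b$. Therefore $\sigma'=0$. ∎

### A.2 Proof of Result 3

If $\rho=0$, then (A2) gives $y^-=z-h$. Comparing with (A1) gives $\zeta=0$ and $\lambda\alpha=\alpha$. Thus $\beta=0$ and $y=z^+-h=(a-1)h$. The equation $a=\operatorname{clip}((1-a)\xi/C)$ has the unique solution $\operatorname{clip}(\xi/(C+\xi))$.

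Now let $\rho\ne0$, and suppose $\beta=0$. Then $z$ and $y^-$ lie in the span of $h$ and $f$. By (A2) and (A1), so do $y$, $\zeta^+$ and $ah$. Since $a$ is bounded, this forces $a\equiv m$. Hence $\zeta^+=\rho\alpha f$, and $\|\zeta^+\|=\alpha$ gives $\alpha=0$.

Now (A2) says that $m=\operatorname{clip}((1-m)\xi/C)$ for almost every $\xi>0$. Letting $\xi\to0$ gives $m=0$, but then the right side is positive. This contradiction shows that $\beta>0$. Uniqueness of the minimizer gives $J^{\rm CV}<J^{\rm on}$. ∎

## Appendix B. From one batch to the stream

We couple the stream with i.i.d. copies of the single-batch solution, and show that these copies nearly satisfy the optimality conditions of (2). Constants $c$ do not depend on $D$ or $\tau$. Estimates hold with probability tending to one as $D\to\infty$ at fixed $\tau$.

### B.1 Stability

A *run* is a sequence of consecutive batches. For a run of $n$ samples, let $X$ be its $D\times n$ input matrix. Let $W$ be the strictly block-lower-triangular part of $X^{\mathrm T}X/D$, with blocks of size $P$.

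**Lemma 2.** *Every run with $n\le5D$ satisfies $\|X\|\le c\sqrt D$ and $\|W\|\le c\sqrt{n/D}+o(1)$. Moreover, for every run starting at any time $\mu_0$, every initial vector and all labels $v_\mu$, the solution of*

$$u_{\mu+1}=u_\mu+\tfrac\theta DX_\mu(v_\mu-z_\mu),\qquad z_\mu=X_\mu^{\mathrm T}u_\mu,$$

*satisfies*

$$\sum_\mu\big(|z_\mu|^2+|u_\mu|^2\big)\le c\Big(D|u_{\mu_0}|^2+\sum_\mu|v_\mu|^2\Big). \tag{B1}$$

*The same holds with time reversed.*

*Proof.* The singular values of a standard Gaussian $n_1\times n_2$ matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$, except with probability $2e^{-t^2/2}$ [17]. Take $t=\log D$ and a union bound over runs. This bounds $\|X\|$ and gives

$$\|X^{\mathrm T}X/D-\mathrm{Id}\|\le c(\sqrt n+\log D)/\sqrt D .$$

Split the run dyadically. The part of $W$ at level $i$ is a direct sum of off-diagonal blocks of such Gram matrices, for runs of at most $2^{-i}n+P$ samples. Summing over the $O(\log D)$ levels bounds $\|W\|$.

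With $r_\mu=v_\mu-z_\mu$, we have

$$D(|u_{\mu+1}|^2-|u_\mu|^2)\le2\theta\,v_\mu\cdot r_\mu-\big(\theta(2-\theta)-o(1)\big)|r_\mu|^2\le c|v_\mu|^2-|r_\mu|^2/c .$$

Summing bounds $\sum|r_\mu|^2$, $\sum|z_\mu|^2$ and $D\max|u_\mu|^2$ by the right side of (B1). This proves (B1) for runs of at most $2D$ samples.

Cut a longer run into pieces of between $2D$ and $5D$ samples. On each piece, $z=X^{\mathrm T}u_{\rm start}+\theta Wr$, and the least singular value of $X$ is at least $\sqrt D/3$. Also $|u_\mu-u_{\rm start}|\le c|r|/\sqrt D$. Hence $D\max|u_\mu|^2\le c(|z|^2+|r|^2)$ on the piece. Summing over pieces proves (B1). ∎

### B.2 A coupling with Haar matrices

**Lemma 3.** *Consider a fixed number of steps and a filtration $(\mathcal F_i)$. Step $i$ assigns an $\mathcal F_i$-measurable pair $(p_i,q_i)$ of vectors in $\mathbb R^N$ to a fixed index $\ell_i$. Assume the following.*

- *One member of the pair is $\mathcal F_{i-1}$-measurable. The other is a fixed linear combination of earlier vectors on its own side with the same index, plus $c_i\gamma_i$. Here $c_i\ge0$ is fixed, and $\gamma_i$ is standard Gaussian and independent of $\mathcal F_{i-1}$.*
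- *For each index, the Gram matrices of the $p_i/\sqrt N$ and of the $q_i/\sqrt N$ have the same deterministic limit in probability.*

*Then there are independent Haar orthogonal matrices $O_\ell$, independent of $\mathcal F_0$, such that $|O_{\ell_i}p_i-q_i|=o(\sqrt N)$ in probability for every $i$.*

*Proof.* We build each $O_\ell$ as a partial isometry $E\to E'$, starting from the zero subspaces. We maintain two properties.

1. The space $E$ has an orthonormal basis within $o(1)$ of fixed combinations of the earlier $p_i/\sqrt N$.
2. Each earlier $p_i$ is within $o(\sqrt N)$ of a vector of $E$ whose image is within $o(\sqrt N)$ of $q_i$.

By symmetry, consider a step with $q_i=\sum t_{i'}q_{i'}+c_i\gamma_i$, and put $p^\circ=p_i-\sum t_{i'}p_{i'}$. By the Gram hypothesis, $p^\circ/\sqrt N$ has limiting norm $c_i$ and is asymptotically orthogonal to $E$. If $c_i=0$, do nothing. Otherwise, map the normalized projection of $p^\circ$ on $E^\perp$ to the normalized projection of $\gamma_i$ on $E'^\perp$. (If the former projection vanishes, use any unit vector of $E^\perp$.) Both properties persist.

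Given $\mathcal F_{i-1}$, the new image is uniform on the unit sphere of $E'^\perp$. This is also its law under a uniformly chosen orthogonal extension of the previous partial isometry. So the product, over $\ell$, of the uniform laws on extensions is a martingale in $i$. Drawing the $O_\ell$ from the last of these laws gives product Haar measure conditionally on $\mathcal F_0$. ∎

### B.3 Gaussian messages

Fix a large $\tau$ and put $\epsilon=\tau^{-2}$. We define two centered Gaussian sequences $(f^i)_{i\ge0}$ and $(b^i)_{i\ge0}$ in $\mathbb R^P$, with i.i.d. coordinates, independent of each other and of $h$. A superscript $i$ on a function from Lemma 1 means evaluation at $(h,f^i,b^i)$.

The vectors $f^0,b^0$ are standard and independent of the later terms. The remaining covariances are defined recursively by

$$
\begin{aligned}
\alpha^2\langle f^{i+1},f^{i'+1}\rangle&=(1-\epsilon)\alpha^2\langle f^i,f^{i'}\rangle+\epsilon\langle\zeta^{+,i},\zeta^{+,i'}\rangle,\\
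\beta^2\langle b^{i+1},b^{i'+1}\rangle&=(1-\epsilon)\beta^2\langle b^i,b^{i'}\rangle+\epsilon\langle\zeta^{i},\zeta^{i'}\rangle .
\end{aligned}\tag{B2}
$$

If $\alpha=0$ we instead set $f^i=f^0$, and likewise for $\beta$. Then (B2) holds trivially.

The right sides of (B2) are Gram matrices, so the sequences exist. By Lemma 1, every term has unit variance. Regressing $f^{i'}$ on $f^i$, and $b^{i'}$ on $b^i$, gives

$$\langle\zeta^i,f^{i'}\rangle=\langle\zeta^{+,i},b^{i'}\rangle=0\quad\text{for all }i,i'. \tag{B3}$$

Let $\Delta$ be the difference between rounds $i+1$ and $i$, and set $\mathcal D_i=\lambda\alpha^2\|\Delta f\|^2+\lambda'\beta^2\|\Delta b\|^2$. By (A1) and (B3), the left side of (A3) is

$$\mathcal D_i-\lambda\|\Delta\zeta^+\|^2-\lambda'\|\Delta\zeta\|^2 .$$

By (B2), this equals $(\mathcal D_i-\mathcal D_{i+1})/\epsilon$. Hence the right side of (A3) is summable over $i$. It follows that $\Delta z$, $\Delta a$ and, since $a$ is bounded, $\Delta z^+$ tend to zero in mean square.

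By (B3), $\alpha\|\Delta f\|\le\|\Delta z\|$ and $\beta\|\Delta b\|\le\|\Delta z^+\|$. We can therefore fix $j$ such that

$$\alpha\|f^{j+1}-f^j\|+\beta\|b^{j+1}-b^j\|\le\tau^{-3}. \tag{B4}$$

### B.4 Construction of the stream

Identify $e^\perp$ with $\mathbb R^N$, where $N=D-1$. Divide the stream into $L\le c\tau^3$ blocks of $n=P\lfloor\epsilon N/P\rfloor$ samples, extending it if necessary to fill the last block.

First draw all the $h_\mu$. For each block $\ell$, independently draw vectors $\mathbf f_\ell^i,\mathbf b_\ell^i\in\mathbb R^N$ whose coordinates are i.i.d. copies of the scalar sequences of B.3. Assign the first $n$ coordinates, in groups of $P$, to the batches of the block.

Define $\boldsymbol\zeta_\ell^{+,i}$ and $\boldsymbol\zeta_\ell^i$ on these $n$ coordinates by evaluating $\zeta^+$ and $\zeta$ batch by batch. On the other coordinates, let them equal $\alpha\mathbf f^i_\ell$ and $\beta\mathbf b^i_\ell$ respectively.

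For $i=0,\dots,j$ in turn, assign to each index $\ell<L$ the pairs

$$\big(\boldsymbol\zeta_\ell^{+,i},\ \alpha\mathbf f_{\ell+1}^{i+1}\big),\qquad\big(\beta\mathbf b_\ell^{i+1},\ \boldsymbol\zeta_{\ell+1}^{i}\big). \tag{B5}$$

Let $\mathcal F_0$ contain the $h_\mu$, all round-zero vectors, and all $\mathbf f_1^i$ and $\mathbf b_L^i$. Gaussian regression gives the first hypothesis of Lemma 3. The law of large numbers, (B2) and (B3) give the second. We obtain Haar matrices $O_\ell$ that match the pairs (B5) up to $o(\sqrt N)$.

Take an independent Haar matrix $R_1$ and put $R_{\ell+1}=R_\ell O_\ell^{\mathrm T}$. The $R_\ell$ are i.i.d. Haar and independent of the $h_\mu$. Define the input matrix of block $\ell$ by

$$X=eh^{\mathrm T}+\sqrt D\,QS .$$

Here $h\in\mathbb R^n$ stacks the $h_\mu$ of the block, and $Q$ consists of the first $n$ columns of $R_\ell$. The matrix $S$ is an independent copy of $(Z^{\mathrm T}Z/D)^{1/2}$, with $Z$ a standard Gaussian $N\times n$ matrix. By the polar decomposition, the resulting stream has exactly the required law. Also $\|S-\mathrm{Id}\|\le c\sqrt\epsilon$.

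### B.5 Approximate trajectories

Let $\bar a_\mu,\bar z_\mu,\bar y_\mu$ be the functions of Lemma 1, evaluated at $h_\mu$ and at the round-$j$ coordinates of batch $\mu$. The tuples $(h_\mu,\bar a_\mu,\bar z_\mu,\bar y_\mu)$ are i.i.d. copies of $(h,a,z,y)$. Set

$$U_\ell=me+\frac{R_\ell(\alpha\mathbf f^j_\ell+\boldsymbol\zeta^j_\ell)}{\sqrt D},\qquad U_\ell^+=me+\frac{R_\ell(\boldsymbol\zeta^{+,j}_\ell+\beta\mathbf b^j_\ell)}{\sqrt D}.$$

By (B4), (B5) and the law of large numbers,

$$|U_\ell^+-U_{\ell+1}|\le c\tau^{-3},\qquad|U_\ell^\perp|^2\to\alpha^2+\beta^2. \tag{B6}$$

Within block $\ell$, stack the vectors $\bar r_\mu=\bar a_\mu h_\mu-\bar z_\mu$ into $\bar r$. By construction, $U_\ell^+-U_\ell=\theta Q\bar r/\sqrt D$. The vectors $h,\bar z,\bar r$ have norms at most $c\sqrt{\epsilon D}$. Moreover $h\cdot\bar r=o(D)$, because $\langle ah-z,h\rangle=0$.

Put $r=S^{-1}\bar r$, and run $\tilde u_{\mu+1}=\tilde u_\mu+\frac\theta DX_\mu r_\mu$ through the block, starting at $U_\ell$. This trajectory has three properties.

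1. It stays within $c\sqrt\epsilon$ of $U_\ell$.
2. It ends at $U_\ell^++\frac\theta D(h\cdot r)e$, which is within $c\epsilon^{3/2}+c\tau^{-3}\le c\tau^{-3}$ of $U_{\ell+1}$.
3. Its predictions are $\tilde z=mh+S(\bar z-mh)+\theta Wr$. By Lemma 2, $|\tilde z-\bar z|\le c\epsilon\sqrt D$.

Thus $\tilde u$ solves the SGD recursion with labels $\tilde z+r$, apart from jumps between blocks. The jumps have total size at most $cL\tau^{-3}\le c$. The labels differ from $\bar a_\mu h_\mu$ by a total squared error of at most $cL\epsilon^2D\le cD$. The initial vector $U_1$ has bounded norm.

Apply (B1) separately to the initial error, to each jump and to the label errors, and use the triangle inequality. The true trajectory (1) under the actions $\bar a$ then satisfies

$$\sum_\mu\big(|z_\mu(\bar a)-\bar z_\mu|^2+|u_\mu(\bar a)-U_{\ell(\mu)}|^2\big)\le cD, \tag{B7}$$

where $\ell(\mu)$ is the block containing batch $\mu$.

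### B.6 Proof of Results 1 and 2

For any action sequence, define the adjoint trajectory by

$$p_{T+1}=0,\qquad y_\mu=X_\mu^{\mathrm T}p_{\mu+1},\qquad p_\mu=p_{\mu+1}+\tfrac\theta DX_\mu(z_\mu-h_\mu-y_\mu).$$

This is SGD run backward, with labels $z_\mu-h_\mu$. For a variation $\Delta a$ of the actions,

$$D\big(p_{\mu+1}\cdot\Delta u_{\mu+1}-p_\mu\cdot\Delta u_\mu\big)=\theta\big[\Delta a_\mu\,h_\mu\cdot y_\mu-(z_\mu-h_\mu)\cdot\Delta z_\mu\big].$$

The left side sums to zero. Therefore

$$\frac T2\frac{\partial G}{\partial a_\mu}=Ca_\mu+\frac{h_\mu\cdot y_\mu}{P}. \tag{B8}$$

Repeat B.5 with time reversed. For the start and the end of block $\ell$, use respectively

$$(m-1)e+\frac{R_\ell(\lambda\alpha\mathbf f^j_\ell-\lambda'\boldsymbol\zeta^j_\ell)}{\sqrt D},\qquad(m-1)e+\frac{R_\ell(\lambda\boldsymbol\zeta^{+,j}_\ell-\lambda'\beta\mathbf b^j_\ell)}{\sqrt D}.$$

By (A1) and (A2), the first minus the second is $\theta Q(\bar z-h-\bar y)/\sqrt D$, and $\langle z-h-y,h\rangle=0$. Consecutive blocks match up to $c\tau^{-3}$, again by (B4) and (B5). The mismatch with $p_{T+1}=0$ is bounded. By (B7), the labels $z_\mu(\bar a)-h_\mu$ are within total squared error $cD$ of $\bar z_\mu-h_\mu$. Hence

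$$\sum_\mu|y_\mu(\bar a)-\bar y_\mu|^2\le cD .$$

Let $\delta_\mu=\bar a_\mu-a_\mu^{\rm CV}$, which is bounded. Strong convexity of $G$, optimality of $a^{\rm CV}$ and (B8) give

$$C\sum_\mu\delta_\mu^2\le\sum_\mu\Big(C\bar a_\mu+\frac{h_\mu\cdot y_\mu(\bar a)}P\Big)\delta_\mu .$$

By (A2), $(C\bar a_\mu+h_\mu\cdot\bar y_\mu/P)\,\delta_\mu\le0$ for every $\mu$. So

$$C\sum_\mu\delta_\mu^2\le\frac1P\sum_\mu\delta_\mu\,h_\mu\cdot\big(y_\mu(\bar a)-\bar y_\mu\big)\le c\sqrt{TD}=O(T\tau^{-1/2}).$$

Cauchy–Schwarz now gives $\sum\delta_\mu^2|h_\mu|^2\le cT\tau^{-1/4}$. By (B1) and (B7), the clairvoyant trajectory satisfies

$$\frac1T\sum_\mu\Big(|a_\mu^{\rm CV}-\bar a_\mu|^2+|z_\mu-\bar z_\mu|^2+|u_\mu-U_{\ell(\mu)}|^2\Big)\le c\tau^{-1/4}.$$

The law of large numbers proves Result 1. It also gives

$$E^{\rm stream}\rightsquigarrow\|z-h\|^2=(1-m)^2+\alpha^2+\|\zeta\|^2 .$$

Together with (B6) and $\|\zeta\|=\beta$, this proves Result 2. ∎

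## Appendix C. The causal baseline

We show that the infimum of $\mathbb EG$ over causal attacks tends to $J^{\rm on}$ as $D\to\infty$ and then $\tau\to\infty$.

Let $m_\mu=e\cdot u_\mu$ and $q_\mu=|u_\mu^\perp|$. Given the past, $z_\mu=m_\mu h_\mu+q_\mu f_\mu$, where $h_\mu,f_\mu$ are independent standard Gaussians. Put $z_\mu^+=\rho z_\mu+\theta a_\mu h_\mu$ and $N_\mu=\|z_\mu^+-m_\mu h_\mu\|$. Here norms, inner products and $\mathbb E_\mu$ are conditional on the past. From (1),

$$
\begin{aligned}
\mathbb E_\mu[m_{\mu+1}-m_\mu]&=\tfrac{\theta P}D\big(\langle a_\mu h_\mu,h_\mu\rangle-m_\mu\big),\\
\mathbb E_\mu[q^2_{\mu+1}-q_\mu^2]&=\tfrac PD\big(N_\mu^2-q_\mu^2+O(D^{-1/2})(1+|u_\mu|^2)\big).
\end{aligned}
$$

The increments of $m_\mu$, $q_\mu^2$ and $|u_\mu|^2$ have conditional $i$th absolute moments $O\big(D^{-i}(1+|u_\mu|^2)^i\big)$. Since $\theta<2$ and actions are bounded, the drift of $|u_\mu|^2$ is at most $(c-|u_\mu|^2/c)/D$. Thus each moment of $|u_\mu|$ is bounded uniformly in $\mu$, $D$ and the attack. Second-order Taylor terms below therefore contribute $O(D^{-2})$ per step.

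*Lower bound.* For fixed $\delta>0$, concavity of the square root gives

$$\frac{N_\mu^2-q_\mu^2}{2\sqrt{q_\mu^2+\delta^2}}\ge N_\mu-q_\mu-\delta .$$

Sum the drifts of $m_\mu$ and $\sqrt{q_\mu^2+\delta^2}$ over time. Take $\mu$ uniform in $\{1,\dots,T\}$. Up to errors that vanish in the limit, we obtain

$$\mathbb E\langle a_\mu h_\mu,h_\mu\rangle=\mathbb Em_\mu,\qquad\mathbb EN_\mu\le\mathbb Eq_\mu .$$

Define $a(h,f)=\mathbb E[a_\mu\mid h_\mu=h,f_\mu=f]$, $m=\mathbb Em_\mu$, $\alpha=\mathbb Eq_\mu$ and $z=mh+\alpha f$. By Jensen's inequality, $\Gamma\le\mathbb EG$, and (3) holds with $\beta=0$ up to vanishing errors. A weak limit point is feasible and has no larger cost.

*Upper bound.* Take the minimizer with $\beta=0$. By Jensen's inequality its action has the form $a(h,f)$. Play $a_\mu=a(h_\mu,f_\mu)$. The drift of $m_\mu$ is $\theta P(m-m_\mu)/D$, so the time average of $\mathbb E(m_\mu-m)^2$ vanishes in the limit. Next,

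$$z_\mu^+-m_\mu h_\mu=\zeta^++\rho(q_\mu-\alpha)f_\mu+\theta(m-m_\mu)h_\mu .$$

For $q_\mu\ge\alpha$ this gives

$$N_\mu^2-q_\mu^2\le-(1-|\rho|)(q_\mu^2-\alpha^2)+\theta^2(m-m_\mu)^2 .$$

Summing the drift of $(q_\mu^2-\alpha^2)_+^2$ shows that its expected time average also vanishes. Hence the limiting cost is at most $C\,\mathbb Ea^2+(1-m)^2+\alpha^2=J^{\rm on}$. ∎

## Appendix D. Wide action ranges

### D.1 Proof of Result 4

We solve the programs for $I=\mathbb R$, with $a$ and $ah$ square integrable, and then pass to the limit.

A feasible point that satisfies (A2) and (A4) is optimal, by convexity. Without clipping, these conditions also give

$$C\,\mathbb Ea^2=-\langle y,ah\rangle=-\langle z-h,z\rangle,$$

so that $\Gamma=1-m$. The formula for $q^2$ then follows from $\Gamma=C\,\mathbb Ea^2+(1-m)^2+q^2$.

Both functions $\psi$ are continuous and lie between positive constants. So $\theta^2s=C\psi(F(s))$ has a root. Fix one, and abbreviate $k=k(s)$ and $F=F(s)$. For a linear combination $\chi$ of $f$ and $b$, chosen below, set

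$$m=\frac k{C+k},\qquad a=\frac{\frac{s+k}{C+k}\,\xi+h\cdot\chi/P}{s+\xi},\qquad v=(a-m)h .$$

Direct substitution gives $\langle v,h\rangle=0$ and

$$a=-\frac{h\cdot y}{CP}\quad\text{for}\quad y=(m-1)h+\frac Cs(v-\chi). \tag{D1}$$

Since $\mathbb E[hh^{\mathrm T}/(P(s+\xi))]=F\,\mathrm{Id}$, we can write $v=F\chi+\varepsilon$ with $\varepsilon\perp h,f,b$. Moreover,

$$\|\varepsilon\|^2=\varepsilon_0^2+(F_2-F^2)\|\chi\|^2,$$

where

$$\varepsilon_0^2=\mathbb E\big[\xi\,(\mathbb E[a\mid h]-m)^2\big],\qquad F_2=\frac1P\,\mathbb E\frac{\xi^2}{(s+\xi)^2}<F .$$

Note that $\varepsilon_0$ does not depend on $\chi$.

*Clairvoyant case.* Let $t>0$ solve $1+\rho^2Ft=\rho^2+F/t$. Call this common value $H$, and put $B=1+\rho^2t$. Set

$$\lambda=\frac{\theta tH}{FB},\qquad\lambda'=\frac{\theta(1-F)}{FB},\qquad\beta=|\rho|t\alpha,\qquad\chi=\frac B{\theta H}\Big(\frac{\beta b}t-\rho\alpha f\Big),$$

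$$z=mh+\frac{\alpha f+\rho\beta b}{H}-\frac{\rho t\theta}{B}\,v. \tag{D2}$$

Substituting $v=F\chi+\varepsilon$ shows that $z$ and $z^+$ have the form (3), with

$$\zeta=\frac{\rho(1-F)}H\beta b-\frac{\rho t\theta}B\varepsilon,\qquad\zeta^+=\frac{\rho(1-F)}H\alpha f+\frac\theta B\varepsilon .$$

Thus $\|\zeta\|=|\rho|t\|\zeta^+\|$. Both constraints are saturated when

$$\alpha^2\Big\{1-\frac{\rho^2}{H^2}\big[(1-F)^2+2(F_2-F^2)\big]\Big\}=\frac{\theta^2\varepsilon_0^2}{B^2}.$$

The square bracket is less than $1-F^2$, and $H\ge1$. So this equation determines $\alpha$.

Define $y^-,y$ by (A1). Then (A4) holds by Cauchy–Schwarz. We have

$$\lambda+\lambda'=\theta/F,\qquad\lambda'+\theta+\rho^2\lambda=\theta H/F=\lambda B/t .$$

With these identities, the equation $y^-=\rho y+\theta(z-h)$ is a rearrangement of (D2), and

$$y=(m-1)h+\frac{\lambda\theta}B(v-\chi).$$

Finally, the equation for $t$ gives $\sqrt{(1-\rho^2)^2+4\rho^2F^2}=1-\rho^2+2\rho^2Ft$, and hence $\psi^{\rm CV}(F)=FB^2/(tH)$. Therefore $\lambda\theta/B=\theta^2/\psi^{\rm CV}=C/s$. By (D1), condition (A2) holds, so the point is optimal.

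*Causal case.* Set $\lambda=\theta/\psi^{\rm on}(F)$, $\chi=-\rho\alpha f/\theta$ and $z=mh+\alpha f$. Then

$$\zeta^+=\theta(v-\chi)=\rho(1-F)\alpha f+\theta\varepsilon .$$

The condition $\|\zeta^+\|=\alpha$ determines $\alpha$, because $(1-F)^2+F_2-F^2<1$. The function $y=(m-1)h+\lambda\zeta^+$ satisfies (D1). Define $y^-$ by (A2). Then $\langle y^-,h\rangle=m-1$ and

$$\langle y^-,f\rangle=\big(\lambda\rho^2(1-F)+\theta\big)\alpha=\lambda\alpha .$$

For a competitor with $\beta=0$, the expression in (A4) equals $\lambda(\alpha\tilde\alpha-\langle\zeta^+,\tilde\zeta^+\rangle)\ge0$. It vanishes at our point, which is therefore optimal.

In both cases, every root $s$ yields the optimal value $C/(C+k(s))$. Since $k$ is strictly increasing, the root is unique.

*Passage to the limit.* Clip the unconstrained minimizer to $a_I$, and replace $z$ by $z+\langle(a_I-a)h,h\rangle h$. This preserves the equality constraint, and the resulting pair $(z,z^+)$ converges to the original one as $I$ widens. Now mix in a small fixed proportion of a strictly feasible point: the one in Lemma 1, or $(a,z)=(0,f)$ in the causal case. The mixture is feasible for all sufficiently wide $I$. Hence the optimal values converge. By strong convexity, so do the minimizers. ∎

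### D.2 Proof of Result 5

Put $\nu=P/2$ and $x(s)=\nu(k(s)-1)$.

*Two properties of $k$.* The function $1/(s+k(s))=\mathbb E[\xi/(s+\xi)]$ is the Stieltjes transform of a probability law on $(0,\infty)$ with mean $K$ and finite variance. The Nevanlinna representation of the reciprocal of such a transform [18] gives

$$k(s)=K-\int\frac{\varpi(dr)}{s+r},$$

for a finite positive measure $\varpi$ on $[0,\infty)$. Since $k(0+)=1$, the measure $\pi(dr)=\nu\,\varpi(dr)/r$ is a probability measure, and $x(s)=\int\frac s{s+r}\,\pi(dr)$. Thus $x$ increases strictly from $0$ to $1$, and $1-x\sim\text{const}/s$ as $s\to\infty$. Jensen's inequality gives

$$sx'\le x(1-x). \tag{D3}$$

Next, $\xi$ has a Gamma law with shape and rate $\nu$, so $\mathbb E[\xi\varphi'(\xi)]=\nu\,\mathbb E[(\xi-1)\varphi(\xi)]$. Taking $\varphi=\xi/(s+\xi)$ gives $sx'=x(\nu+x)-\nu s(1-x)$. Combining this with (D3),

$$\nu s(1-x)\ge x(\nu+2x-1). \tag{D4}$$

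*Reduction.* Let $s$ and $\hat s=(2+\delta)s$ be the causal and clairvoyant roots. Since $J^{\rm CV}\le J^{\rm on}$, we have $\hat s\ge s$. Also

$$J-J_0=\frac C{C+K}\cdot\frac{K-k}{C+k}>0 .$$

As $(C+k(\hat s))/(C+k(s))\le k(\hat s)/k(s)$, it suffices to prove $\mathcal R(\hat s)\le2\mathcal R(s)$, where

$$\mathcal R=\frac k{K-k}=\nu+\frac{(1+\nu)x}{1-x}.$$

By (D3), $(\mathcal R-\nu)/s$ is nonincreasing. It is therefore enough to show, with $x=x(s)$, that

$$\delta(1+\nu)x\le\nu(1-x). \tag{D5}$$

This is immediate for $\delta\le0$, so assume $\delta>0$.

*The case $\delta>0$.* The square root in (5) equals $\sqrt{(\rho^2-1+2F^2)^2+4F^2(1-F^2)}$. Hence $\psi^{\rm CV}$ is convex in $\rho^2\in[0,1]$, and

$$\psi^{\rm CV}(F)\le1-\rho^2+\rho^2\frac{4F}{1+F}.$$

Divide the equations for $\hat s$ and $s$. Their ratio exceeds $1$, so with $k=k(s)$,

$$2+\delta\le\frac{4F(\hat s)}{(1+F(\hat s))F(s)}\le\frac{4(s+k)}{\hat s+k+1/P}.$$

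Expanding and dropping the term in $\delta^2$ gives

$$\delta\,(4\nu s+\nu+x+\tfrac12)\le2\nu+2x-1 .$$

By (D4), inequality (D5) follows if

$$\nu\big[4x(\nu+2x-1)+(1-x)(\nu+x+\tfrac12)\big]-(2\nu+2x-1)(1+\nu)x\ \ge\ 0 .$$

With $w=\nu-\frac12\ge0$, the left side equals

$$\tfrac12(1-x)^2+w\big(5x^2-\tfrac72x+\tfrac32\big)+w^2(1+x).$$

Each term is nonnegative, which proves the inequality.

*Sharpness.* As $\theta\to0$, both roots diverge. Put $S=\theta s$. Up to factors $1+o(1)$, the causal and clairvoyant equations become

$$S=C\Big(2+\frac1{PS}\Big),\qquad S=2C\Big(\frac1{PS}+\sqrt{1+\frac1{(PS)^2}}\Big).$$

Their right sides decrease in $S$. So $S$ converges to their respective positive roots, $C+\sqrt{C^2+C/P}$ and $2\sqrt{C^2+C/P}$. Since $J-J_0\sim\text{const}/s$ with the same constant in both cases, the ratio of excess costs tends to the ratio of the second root to the first. This is the limit stated in Result 5. ∎
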